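# Deciding the Completeness of MSO-Definable Linear Descriptions on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many theorems of polyhedral combinatorics assert that a given list of inequalities describes a given polyhedron on all series-parallel graphs. We give an algorithm that decides assertions of this kind. Its input is a bound on the treewidth and monadic second-order (MSO) formulas defining a class of graphs, the generators of a polyhedron, and a linear system, with coordinates and coefficients taken from a finite set. It decides whether the system describes the polyhedron, within its affine hull, for every graph of the class that obeys the bound. Without the restriction to the affine hull, the question is undecidable even on labelled paths. For valid systems and full-dimensional polyhedra, the graphs of the class on which the description is complete can be recognized in linear time. In particular, on strongly connected digraphs of bounded treewidth, one can test in linear time whether the Steiner dicut and trivial inequalities describe the Steiner equivalent subgraph polyhedra.

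**Key Words:** complete linear descriptions, treewidth, monadic second-order logic, face lattices, Steiner equivalent subgraphs, ideal clutters.

**Résumé**

Nous donnons un algorithme qui décide si un système linéaire décrit un polyèdre, dans son enveloppe affine, sur toute une classe de graphes de largeur arborescente bornée. La classe, les générateurs du polyèdre et le système sont définis en logique monadique du second ordre, avec des coordonnées et des coefficients pris dans un ensemble fini. Sans la restriction à l'enveloppe affine, le problème est indécidable.

## 1 Introduction

Consider a strongly connected digraph $G=(V,A)$ with a set $S\subseteq V$ of terminals. A *Steiner equivalent subgraph* is a set of arcs containing a dipath from each terminal to every other one. Write $SESP(G,S)$ for the convex hull of the incidence vectors of these sets, and $DSESP(G,S)=SESP(G,S)+\mathbb R^A_+$ for its dominant. With $\delta^+(W)$ the set of arcs leaving $W$, the incidence vectors satisfy

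$$x(\delta^+(W))\ge 1\qquad \forall\, W\subseteq V \text{ with } \emptyset\ne W\cap S\ne S, \tag{1}$$

$$x(e)\ge 0\qquad \forall\, e\in A, \tag{2}$$

$$x(e)\le 1\qquad \forall\, e\in A. \tag{3}$$

Hadjar [15] proved that, if $G$ is series-parallel, then (1)–(3) describe $SESP(G,S)$ and (1)–(2) describe $DSESP(G,S)$. This fails for the complete digraph on four nodes [5]. One would like to know whether the inequalities suffice for a given digraph, or throughout a given class. We study both questions in the following general setting.

A graph $G=(V,A)$ is finite and nonempty, directed or not, and carries a fixed number of distinguished sets of nodes or arcs, such as $S$. Its *elements* are its nodes and arcs. A *formula* is a monadic second-order formula. It may quantify over elements and sets of elements, and may test cardinalities modulo constants. A class of graphs is *definable* if it is specified by a formula. A family of vectors indexed by elements is *definable* if the coordinates lie in a fixed finite set $\Lambda\subset\mathbb Q$ and membership is specified by a formula in the level sets of the vector. The same convention applies to pairs of vectors.

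Let $E$ stand for $V$, $A$ or $V\cup A$. A *definable polyhedron* has the form

$$Q(G)=\operatorname{conv}X(G)+\operatorname{cone}Y(G),$$

where $X(G)$ and $Y(G)$ are definable families of nonnegative vectors of $\mathbb R^E$. A *definable system* consists of the inequalities

$$\sum_{e\in E}a(e)x(e)\ \ge \sum_{e\in V\cup A}b(e), \tag{4}$$

where $(a,b)$ ranges over a definable family. Its solution set is denoted by $P(G)$. There may be exponentially many inequalities, and their right-hand sides need not be bounded. Examples are (1)–(3) and the odd cycle inequalities $2x(C)\le |C|-1$.

The system is *valid* for $G$ if $Q(G)\subseteq P(G)$. It is *complete* for $G$ if

$$Q(G)=P(G)\cap\operatorname{aff}Q(G).$$

Thus a complete system is a valid one from which no facet is missing. If $P(G)\subseteq \operatorname{aff}Q(G)$, and in particular if $Q(G)$ is full-dimensional, completeness means that $P(G)=Q(G)$.

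Complete definable systems for series-parallel graphs have been found one problem at a time. Boulala and Uhry [4] treated stable sets, Cornuéjols, Fonlupt and Naddef [7] closed spanning walks, and Goemans [13] arborescences. Mahjoub [18] and Baïou and Mahjoub [2] treated 2-edge connected subgraphs, and Chopra [5] and Hadjar [15] equivalent subgraphs. The closest precedent for our aim appears to be the report of Margot and Schaffers [19] on computer-aided integrality proofs for graphs built by compositions, which we have not been able to consult.

On graphs of bounded treewidth, definable problems can be solved in linear time [1, 8]. Kolman, Koutecký and Tiwary [17] showed that their polytopes have extended formulations of linear size. Such a formulation does not tell whether a proposed system in the original variables is complete. Joswig and Ziegler [16] showed that, for one explicitly given polytope, completeness is determined by the dimension and the vertex–facet incidences. In general, testing the integrality of an explicitly given covering system is co-NP-complete [10]. We know of no earlier decision procedure for the completeness of arbitrary definable systems, even on series-parallel graphs.

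Section 2 provides such a procedure for every definable class of bounded treewidth (Theorem 1). It also shows that the restriction to the affine hull is necessary (Theorem 2). Section 3 gives recognition algorithms for a single graph, assuming that the system is valid on the class, and applies them to (1)–(3). Section 4 discusses the limits of the method. The proofs rest on two ideas. First, a face can be recorded with a bounded amount of information at each position of a tree encoding the graph, so that an automaton can examine the face lattice. Second, although dimensions are beyond the reach of automata, they can be controlled in a smallest counterexample by linear algebra.

The remaining terminology concerns trees. A *tree* is finite, rooted and ordered. Its vertices are called *positions*, and each has zero or two children and carries a letter from a finite alphabet. The *height* is the largest number of positions on a branch. A *context* $w$ is a tree in which one subtree has been replaced by a hole, and $w[u]$ is obtained by putting the tree $u$ in the hole. Automata are deterministic, complete and bottom-up, and a set of trees is *regular* if an automaton accepts it. Additional labels from a finite set are regarded as parts of the letters. We use two standard facts.

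- A set of labelled trees is regular if and only if it is specified by a formula, and both translations are effective [6, 9].
- For each $k$, one can construct a regular set of trees that *encode* exactly the graphs of treewidth at most $k$. The elements of the graph are distinct positions other than the root, and the distinguished sets are marked on these positions. Formulas about the graph translate effectively into formulas about the tree. An encoding of a given graph can be computed in linear time [1, 3, 8, 9].

## 2 Complete descriptions for graphs of bounded treewidth

Fix an integer $k$, a definable class, a definable polyhedron and a definable system. Let $\mathcal G$ consist of the graphs of the class with treewidth at most $k$, and let $\mathcal R$ be the regular set of their encodings. All automata below can be computed from these data. We begin with some reductions and five lemmas.

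We first homogenize. We may assume that $0\notin Y(G)$, and that $Y(G)$ is empty whenever $X(G)$ is. Let $t\in\mathcal R$ encode $G$. Extend each vector of $X(G)$ or $Y(G)$ to all positions of $t$ as follows. Its coordinate $\xi$ at the root is $1$ for $X(G)$ and $0$ for $Y(G)$, and the other new coordinates are $0$. These vectors are the *generators*, and their set is $\Gamma(t)$. Multiply the right-hand side of (4) by $\xi$, and add the inequality $\xi\ge0$ to the system.

The first lemma is the usual reweighting by potentials.

**Lemma 1** *Let $\mathcal T$ be a regular set of trees. Give each letter a rational weight, and let $\omega(t)$ be the total weight of $t$. One can decide whether $\omega\ge0$ on $\mathcal T$. If it is, one can construct an automaton accepting $\{t\in\mathcal T:\omega(t)=0\}$.*

**Proof.** Take an automaton for $\mathcal T$ with $n$ states, and consider only states that occur in accepting runs. For such a state $q$, let $\mu(q)$ be the least weight of a tree of height at most $n$ leading to $q$.

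Suppose that $\omega\ge0$ on $\mathcal T$, and that a tree leading to $q$ repeats a state along a branch. The piece between the two occurrences can be iterated inside an accepted tree, so its weight is nonnegative. Removing it does not increase the weight. Hence $\mu(q)$ is the minimum over all trees leading to $q$.

It follows that $\mu(q)\ge0$ when $q$ is accepting. Moreover, every transition with letter $\sigma$ from $q_1,q_2$ to $q$ has nonnegative reduced weight $\omega(\sigma)+\mu(q_1)+\mu(q_2)-\mu(q)$. At a leaf the two middle terms are omitted.

These finitely many conditions are also sufficient, because the weight of an accepted tree is the $\mu$-value of its root state plus the reduced weights of its transitions. When they hold, the weight is zero exactly when all these terms vanish, which an automaton can check. □

Label the trees of $\mathcal R$ by a generator $x$, by an inequality $(a,b)$ extended by zeros, and by a copy of $\xi$ at every position. These labelled trees form a regular set. The slack of the inequality at $x$ is the sum over the positions $z$ of $a(z)x(z)-\xi b(z)$. By Lemma 1, validity on $\mathcal G$ is decidable. **Until Theorem 1, we assume that the system is valid on $\mathcal G$.** Lemma 1 then also shows that the relation "$(a,b)$ is tight at $x$" is regular.

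A *face* is a set $\{x\in\Gamma(t):cx=0\}$, where the linear function $c$ is nonnegative on $\Gamma(t)$. Its dimension is that of its linear span. The generators are nonnegative and nonzero, so the faces form the face lattice of a polytope. This lattice runs from $\emptyset$ to $\Gamma(t)$ and is graded by dimension.

The *tight set* of an inequality is the set of generators at which it is tight. Let $\mathcal L(t)$ be the family of all intersections of tight sets, including $\Gamma(t)$ as the empty intersection. Its members are faces.

**Remark 1** *The system is complete for the graph encoded by $t$ if and only if every face belongs to $\mathcal L(t)$. We then call $t$ complete.*

Indeed, both conditions hold if $Q(G)=\emptyset$. Otherwise let $K=\operatorname{cone}\Gamma(t)$, and let $K'\supseteq K$ be the set of solutions of the homogenized system in the span of $K$. Their sections at $\xi=1$ are $Q(G)$ and $P(G)\cap\operatorname{aff}Q(G)$. Each cone is the closure of its part with $\xi>0$, so completeness means that $K=K'$. This holds exactly when every facet of $K$ is induced by an inequality, that is, when every face is an intersection of tight sets.

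In an ordered family, $F'$ *covers* $F$ if $F\subsetneq F'$ and no member lies strictly between them. The *length* of a chain is its number of strict inclusions. Consider the following condition.

> **(D)** Whenever $F'$ covers $F$ and $F''$ covers $F'$ in $\mathcal L(t)$, some member of $\mathcal L(t)$ other than $F'$ lies strictly between $F$ and $F''$.

The next lemma is a variant of the connectivity argument in [16, Section 6].

**Lemma 2** *A tree $t\in\mathcal R$ is complete if and only if (D) holds and $\mathcal L(t)$ contains a chain of length $\dim\Gamma(t)$.*

**Proof.** We use two classical properties of the face lattice of a polytope [21]. Every interval of length two has exactly two middle faces. Any two maximal chains are linked by a sequence of steps, each changing one face.

Necessity is now clear. Conversely, the given chain is a maximal chain of faces. By (D), if such a chain lies in $\mathcal L(t)$, then so does each maximal chain that differs from it in one face. Thus all maximal chains, and hence all faces, lie in $\mathcal L(t)$. □

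Let $\mathcal A$ be an automaton, with $s$ states, that accepts the pairs $(t,x)$ with $t\in\mathcal R$ and $x\in\Gamma(t)$. Suppose that $t=w[u]$. A generator splits into a part on $u$ and a part on $w$, and its *state* is the state of $\mathcal A$ at the root of $u$. For a face $F$, let $F^u_q$ and $F^w_q$ be the sets of $u$-parts and $w$-parts of its members with state $q$.

If $(x,y)$ and $(x',y')$ are members of $F$ with the same state, then $(x,y')$ and $(x',y)$ are generators. Their sum is $(x,y)+(x',y')$, so they also belong to $F$. Therefore

$$F=\bigcup_q F^u_q\times F^w_q . \tag{5}$$

This exchange property also underlies the polyhedral description of dynamic programs in [20].

The *transition* used by a generator at a position consists of the letter, the coordinate of the generator, and the states of $\mathcal A$ at the children. The *code* $[F]$ of a face labels each position by the set of transitions used there by members of $F$. Conversely, if $\alpha$ labels each position by a set of transitions, let $\langle\alpha\rangle$ be the set of generators that use only transitions allowed by $\alpha$. Such labellings are ordered by inclusion at every position.

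**Lemma 3** *Every face satisfies $\langle[F]\rangle=F$. Consequently, two faces satisfy $F\subseteq F'$ if and only if $[F]\subseteq[F']$.*

**Proof.** Clearly $F\subseteq\langle[F]\rangle$. Let $x\in\langle[F]\rangle$. We show, from the leaves upwards, that for each position $z$ some member of $F$ agrees with $x$ on the subtree rooted at $z$.

Choose $x'\in F$ using the same transition as $x$ at $z$. If $z$ is a leaf, we are done. Otherwise $x$ and $x'$ have the same states at the two children. By induction, the restriction of $x$ to each child's subtree is the restriction of a member of $F$. By (5), we can substitute these two restrictions into $x'$, one after the other, without leaving $F$. This proves the assertion for $z$. At the root it gives $x\in F$. □

A labelling $\alpha$ is the code of a member of $\mathcal L(t)$ exactly when both of the following hold:

- every transition allowed by $\alpha$ at a position is used there by a member of $\langle\alpha\rangle$;
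- every generator lying in all the tight sets that contain $\langle\alpha\rangle$ belongs to $\langle\alpha\rangle$.

Generators, inequalities and runs are labellings by finite sets, and tightness is regular. So these conditions are expressed by a formula. Let $\mathcal C$ be an automaton accepting the pairs $(t,\alpha)$, with $t\in\mathcal R$, that satisfy them. By Lemma 3, formulas can now quantify over the members of $\mathcal L(t)$ and compare them. In particular, the covering relation of $\mathcal L(t)$ and condition (D) are regular.

It remains to handle the chain in Lemma 2, whose length is unbounded. We summarize such a chain by a bounded number of faces. Put $m=6s+2$.

We need some notation. Let $Z=(Z_q)_{q\in I}$ be a family of nonempty sets of vectors, indexed by a set $I$ of states. Let $D(Z)$ be the span of all differences of two vectors in the same $Z_q$. Choose $x_q\in Z_q$ and put

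$$N(Z)=\Big\{\lambda\in\mathbb R^I:\ \sum_{q\in I}\lambda_qx_q\in D(Z)\Big\}.$$

This space does not depend on the choice of the $x_q$. We regard it as a subspace of $\mathbb R^s$.

**Lemma 4** *Let $t=w[u]\in\mathcal R$. There are faces $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_m=\Gamma(t)$ such that each step $j\in\{1,\dots,m\}$ is of one of the following kinds:*

*(a) $[H_{j-1}]$ and $[H_j]$ agree on $w$;*

*(b) $[H_{j-1}]$ and $[H_j]$ agree on $u$;*

*(c) $H_j$ covers $H_{j-1}$ in the face lattice.*

**Proof.** For a face $F$, let $I(F)$ be the set of states of its members, and let $F^u=(F^u_q)_{q\in I(F)}$. Both $I(F)$ and $N(F^u)$ are nondecreasing in $F$.

Let $F\subseteq F'$ be faces with $I(F)=I(F')$ and $N(F^u)=N(F'^u)$. We show that

$$H=\bigcup_{q\in I(F)}F'^u_q\times F^w_q$$

is a face. By (5), $F\subseteq H\subseteq F'$.

Let $c=(c^u,c^w)$ be nonnegative on $\Gamma(t)$ and vanish there exactly on $F$. For $q\in I(F)$, choose $(x_q,y_q)\in F$ with state $q$. By (5), $c^u$ is constant on each $F^u_q$, so it vanishes on $D(F^u)$. Hence

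$$\sum_q\lambda_q\,c^ux_q=0\qquad\forall\,\lambda\in N(F^u)=N(F'^u).$$

This is precisely the condition for the existence of a linear function $\tilde c$ that vanishes on $D(F'^u)$ and satisfies $\tilde cx_q=c^ux_q$ for all $q$. If $(x,y)\in F'$ has state $q$, then $(x_q,y)$ is a generator, and

$$\tilde cx+c^wy=c^ux_q+c^wy\ge0 .$$

Equality holds exactly when $(x_q,y)\in F$, that is, when $y\in F^w_q$. So $H$ is a face of $F'$, and hence a face.

The transitions on $u$ depend only on the $u$-part of a generator. Those on $w$ depend only on its state and its $w$-part. Thus $[H]$ agrees with $[F]$ on $w$ and with $[F']$ on $u$.

Now take a maximal chain of faces. Along it, the integer $|I(F)|+\dim N(F^u)$ is nondecreasing and lies between $0$ and $2s$. The chain therefore splits into at most $2s+1$ blocks on which $I(F)$ and $N(F^u)$ are constant. Replace a block with first face $F$ and last face $F'$ by $F\subseteq H\subseteq F'$. Each block gives one step of kind (a) and one of kind (b), and consecutive blocks are joined by a step of kind (c). There are at most $6s+2$ steps. Repeating the last face gives exactly $m$. □

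We next transfer such chains from one tree to another. Consider trees labelled by tuples $\alpha=(\alpha_0,\dots,\alpha_m)$, where each $\alpha_j$ assigns a set of transitions to each position. Let $\mathcal B$ be the product of separate automata for the following properties:

- $t\in\mathcal R$;
- condition (D);
- $\alpha_0=[\emptyset]$ and $\alpha_m=[\Gamma(t)]$;
- for each $j$, that $\alpha_j$ is the code of a member of $\mathcal L(t)$, tested by a copy of $\mathcal C$;
- for each $j\ge1$, that $\alpha_{j-1}\subseteq\alpha_j$;
- for each $j\ge1$, that $\langle\alpha_j\rangle$ covers $\langle\alpha_{j-1}\rangle$ in $\mathcal L(t)$.

The *profile* of a labelled tree $(u,\alpha)$ consists of the state of $\mathcal B$ at its root and the set of those $j$ for which $\alpha_{j-1}=\alpha_j$ throughout $u$. The profile of a labelled context is defined in the same way, with the state replaced by the map from states at the hole to states at the root.

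The *type* of a tree $u$ consists of the set of profiles of all its labellings and the set of states of $\mathcal A$ to which some vector on $u$ leads. The type of a context $w$ consists of the set of profiles of all its labellings and the set of states of $\mathcal A$ from which some vector on $w$ leads to acceptance. We can compute a number $\tau$ that bounds the number of types of either sort.

**Lemma 5** *Let $\mathcal U$ be the set of all trees of one type, and $\mathcal W$ the set of all contexts of one type. Either all or none of the trees $w[u]$, with $u\in\mathcal U$ and $w\in\mathcal W$, belong to $\mathcal R$. If one of them is a complete member of $\mathcal R$, then there are functions $f:\mathcal U\to\mathbb Z$ and $g:\mathcal W\to\mathbb Z$ such that*

$$\dim\Gamma(w[u])\ \ge\ f(u)+g(w)\qquad\forall\,u\in\mathcal U,\ w\in\mathcal W,$$

*with equality if and only if $w[u]$ is complete.*

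**Proof.** Take $u_0\in\mathcal U$, $w_0\in\mathcal W$ and a labelling $\alpha$ of $w_0[u_0]$. For each $u\in\mathcal U$, choose once and for all a labelling $\alpha^u$ with the profile that $\alpha$ has on $u_0$. Choose $\alpha^w$ for each $w\in\mathcal W$ in the same way. Then $\mathcal B$ reaches the same state on every $w[u]$, labelled by $\alpha^u$ and $\alpha^w$, as on $(w_0[u_0],\alpha)$. This proves the first assertion.

Now let $w_0[u_0]$ be complete. Let $\alpha$ consist of the codes of the faces given by Lemma 4, and assign one kind to each step. Every $w[u]$ then satisfies (D), and its labelling encodes members

$$\emptyset=H_0\subseteq\dots\subseteq H_m=\Gamma(w[u])$$

of $\mathcal L(w[u])$. The steps of kind (c) are covers in $\mathcal L(w[u])$. The two codes in a step of kind (a) agree on $w$, and those in a step of kind (b) agree on $u$. Let $h_j(u,w)$ be the greatest length of a chain from $H_{j-1}$ to $H_j$ in $\mathcal L(w[u])$. For a step of kind (c), it equals $1$.

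Consider a step of kind (a). Any code between $[H_{j-1}]$ and $[H_j]$ equals $\alpha^w_j$ on $w$. By Lemma 3, the interval from $H_{j-1}$ to $H_j$ is therefore isomorphic to the ordered set of labellings $\gamma$ of $u$ such that

- $\alpha^u_{j-1}\subseteq\gamma\subseteq\alpha^u_j$, and
- the labelled context $(w,\alpha^w_j)$ sends the state of $\mathcal C$ on $(u,\gamma)$ to an accepting state.

The action of $(w,\alpha^w_j)$ on the states of $\mathcal C$ is determined by the profile, so it is the same for all $w$. Hence $h_j(u,w)$ depends only on $u$.

For a step of kind (b), the interval is isomorphic to the set of labellings of $w$, between $\alpha^w_{j-1}$ and $\alpha^w_j$, that send the state of $\mathcal C$ on $(u,\alpha^u_j)$ to an accepting state. That state is the same for all $u$. Hence $h_j(u,w)$ depends only on $w$.

Let $f(u)$ be the sum of the $h_j$ over the steps of kinds (a) and (c), and $g(w)$ the sum over the steps of kind (b). Then $\mathcal L(w[u])$ contains a chain of length $f(u)+g(w)$, which gives the inequality. If equality holds, then $w[u]$ is complete by Lemma 2. Conversely, if $w[u]$ is complete, then $h_j=\dim H_j-\dim H_{j-1}$ for every $j$, and equality holds. □

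We are ready for the main theorem, in which validity is no longer assumed.

**Theorem 1** *There is an algorithm that, given an integer $k$, a definable class of graphs, a definable polyhedron and a definable system, decides whether the system is complete for every graph of the class with treewidth at most $k$. If it is not, the algorithm returns a graph of the class, of treewidth at most $k$, for which completeness fails.*

**Proof.** First decide validity on $\mathcal G$ by Lemma 1. If it fails, a counterexample is found by enumeration. So assume validity, and put

$$\ell=(s+1)^2\,2^{s^2}+3 .$$

We show that, if $\mathcal R$ contains an incomplete tree, then it contains one of height less than $\tau^2\ell$. This suffices, since there are finitely many such trees and each can be tested directly.

Let $t$ be an incomplete tree of $\mathcal R$ with as few positions as possible, and suppose that its height is at least $\tau^2\ell$. Along a longest branch we find $\ell$ decompositions $t=w_i[u_i]$, numbered from the bottom upwards, such that all the $u_i$ have the same type and all the $w_i$ have the same type.

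**Claim 1** *There are integers $f_i$ and $g_j$ such that $\Delta_{ij}=\dim\Gamma(w_j[u_i])-f_i-g_j$ is zero for $i<j$ and positive for $i=j$.*

**Proof.** All the trees $w_j[u_i]$ belong to $\mathcal R$, by the first part of Lemma 5. For $i<j$ they are smaller than $t$, and so are complete. For $i=j$ they equal $t$. Now apply the second part of Lemma 5. □

**Claim 2** *There are integers $p_i,p'_j$ and real $s\times s$ matrices $M_i,M'_j$ such that, for all $i$ and $j$,*

$$\Delta_{ij}=p_i+p'_j+\operatorname{rank}\,(M_i\mid M'_j). \tag{6}$$

**Proof.** Let $Z_{i,q}$ be the set of vectors on $u_i$ that lead $\mathcal A$ to the state $q$. Let $Z'_{j,q}$ be the set of vectors on $w_j$ that lead from $q$ to acceptance. By the definition of types, the set $I$ of states for which both are nonempty is independent of $i$ and $j$. Write $Z_i=(Z_{i,q})_{q\in I}$ and $Z'_j=(Z'_{j,q})_{q\in I}$. Then

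$$\Gamma(w_j[u_i])=\bigcup_{q\in I}Z_{i,q}\times Z'_{j,q}.$$

Choose $(x_q,y_q)$ in each of these products. The span of $\Gamma(w_j[u_i])$ is generated by $D(Z_i)\times D(Z'_j)$ and the vectors $(x_q,y_q)$. A combination $\sum_q\lambda_q(x_q,y_q)$ lies in $D(Z_i)\times D(Z'_j)$ exactly when $\lambda\in N(Z_i)\cap N(Z'_j)$. Therefore

$$\dim\Gamma(w_j[u_i])=\dim D(Z_i)+\dim D(Z'_j)+\dim\big(N(Z_i)^\perp+N(Z'_j)^\perp\big),$$

where the orthogonal complements are taken in $\mathbb R^I$. Let the columns of $M_i$ and $M'_j$ span these two complements. Then (6) holds with $p_i=\dim D(Z_i)-f_i$ and $p'_j=\dim D(Z'_j)-g_j$. □

**Claim 3** *There are an integer $r\ge0$ and a set $J$ of more than $2^{s^2}$ indices such that, for $i,j\in J$, the rank of $(M_i\mid M'_j)$ equals $r$ if $i<j$ and exceeds $r$ if $i=j$.*

**Proof.** For $1<i<\ell$ we have $\Delta_{i\ell}=\Delta_{1i}=0$. By (6), both $p_i+p'_\ell$ and $p_1+p'_i$ belong to $\{-s,\dots,0\}$. So the pair $(p_i,p'_i)$ takes at most $(s+1)^2$ values on these $\ell-2$ indices. Some value $(p,p')$ is taken on a set $J$ of more than $2^{s^2}$ indices. By Claim 1 and (6), $r=-p-p'$ has the required properties. It is nonnegative because $|J|\ge2$. □

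We finish with a triangularity argument of the kind used for skew systems of set pairs [11]. Let $T$ be an $s\times s$ matrix of variables. For each $i\in J$, choose a minor $\pi_i(T)$ of order $r+1$ of $(M_i\mid T)$ with $\pi_i(M'_i)\ne0$. By Claim 3, $\pi_i(M'_j)=0$ whenever $j\in J$ and $j>i$.

The polynomials $\pi_i$ are linearly independent. Indeed, in a nontrivial relation, let $j$ be the largest index with a nonzero coefficient. Evaluation at $M'_j$ then leaves exactly one nonzero term.

However, each $\pi_i$ has degree at most one in each of the $s^2$ variables. These polynomials thus lie in a space of dimension $2^{s^2}<|J|$. This contradiction proves the theorem. □

Since definable systems can be enumerated and tested in turn, we also obtain a way to find descriptions.

**Corollary 1** *There is a procedure that, given $k$, a definable class and a definable polyhedron, returns a definable system complete on all of $\mathcal G$ whenever one exists. Otherwise it does not halt.*

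When $P(G)\subseteq\operatorname{aff}Q(G)$ is known, Theorem 1 decides whether $P(G)=Q(G)$ throughout $\mathcal G$. Without this information, no algorithm can do so.

**Theorem 2** *It is undecidable whether a definable system and a definable polyhedron satisfy $P(G)=Q(G)$ throughout a definable class of labelled dipaths. This remains true when $P(G)\subseteq[0,1]^V$ and $Q(G)$ is the convex hull of the integer points of $P(G)$.*

**Proof.** We reduce from Post's correspondence problem [22]. The input is a finite list of pairs $(U_i,W_i)$ of nonempty words over $\{1,2\}$. It is undecidable whether $U_{i_1}\cdots U_{i_n}=W_{i_1}\cdots W_{i_n}$ for some sequence of indices. We may require $n\ge2$, since a solution can be repeated. Let $\nu(U)$ be the number with base-3 digits $U$. It determines $U$.

Consider the dipaths made of blocks $0,\dots,n$ of three nodes each, with $n\ge2$. The labels give the place of each node in its block, and assign an index $i_j$ to each block $j\ge1$. Call the three variables of block $j$ $h_j,y_j,z_j$. The system consists of the bounds $0$ and $1$ on all variables, the equations $y_0=z_0=0$ and $y_n=z_n$, and, for $j\ge1$,

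$$h_j=h_{j-1},\qquad y_j=3^{|U_{i_j}|}y_{j-1}+\nu(U_{i_j})h_j,\qquad z_j=3^{|W_{i_j}|}z_{j-1}+\nu(W_{i_j})h_j .$$

The class and the system are definable. All variables are determined by $h_0$, and

$$y_n=\nu(U_{i_1}\cdots U_{i_n})\,h_0,\qquad z_n=\nu(W_{i_1}\cdots W_{i_n})\,h_0 .$$

As $n\ge2$, the value $h_0=1$ would give $y_n>1$. So $0$ is the only integer point, and we put $Q(G)=\{0\}$. If the two words differ, then $h_0=0$ and $P(G)=Q(G)$. If they coincide, every sufficiently small $h_0>0$ gives a point of $P(G)\setminus Q(G)$. □

## 3 Recognition and the Steiner dicuts in digraphs of bounded treewidth

We now ask whether the system is complete for one given graph. Call a function $d$ on $\mathcal G$ *definable* if there is a definable family of vectors, nonempty for each $G\in\mathcal G$, all of which have coordinate sum $d(G)$. An example is $d(G)=|E|$.

**Theorem 3** *Fix $k$, a definable class, a definable polyhedron, and a definable system that is valid on $\mathcal G$.*

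*(i) For $G\in\mathcal G$, one can decide in polynomial time whether the system is complete for $G$, and also whether $P(G)=Q(G)$. The degree of the polynomial is independent of $k$ and of the formulas.*

*(ii) Let $d$ be definable, with $\dim Q(G)\le d(G)$ on $\mathcal G$. One can construct an automaton accepting the encodings of those $G\in\mathcal G$ for which the system is complete and $\dim Q(G)=d(G)$. In particular, if $Q(G)$ is always full-dimensional, then $P(G)=Q(G)$ can be tested in linear time.*

**Proof.** (i) Compute an encoding $t$. Use automata to check (D) and that $\emptyset\in\mathcal L(t)$. If either fails, $t$ is incomplete. Otherwise start from $\emptyset$, and repeatedly find the code of a member of $\mathcal L(t)$ covering the current one. Each step is a search for a labelling accepted by a fixed automaton, and takes linear time. After at most $\dim\Gamma(t)$ steps we have a maximal chain of $\mathcal L(t)$. By Lemma 2 and the grading of the face lattice, $t$ is complete exactly when this chain has length $\dim\Gamma(t)$.

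To compute $\dim\Gamma(t)$ and $\operatorname{aff}Q(G)$, work upwards in $t$. For each subtree and each state, keep an affine basis chosen among the vectors leading to that state. The affine hull of a product is the product of the affine hulls. So each basis is obtained from those at the children by Gaussian elimination on quadratically many vectors.

Finally, $P(G)=Q(G)$ if and only if the system is complete and $P(G)\subseteq\operatorname{aff}Q(G)$. Given a rational point, the least slack of an inequality (4) is found by dynamic programming over an automaton for the pairs $(a,b)$. By the equivalence of separation and optimization [14], we can test in polynomial time whether $P(G)$ is empty, and whether each equation of $\operatorname{aff}Q(G)$ holds on it.

(ii) Label the trees of $\mathcal R$ additionally by the vectors defining $d$, with the value $1$ at the root. The labelled trees form a regular set, to which Section 2 applies unchanged. The sum $\omega(t)$ of the new labels satisfies $\omega(t)=d(G)+1\ge\dim\Gamma(t)$. Let $\mathcal R^*$ be the set of complete trees for which equality holds.

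Take types $\mathcal U$ and $\mathcal W$ such that some $w[u]$ belongs to $\mathcal R^*$. By Lemma 5,

$$\big(\omega(u)-f(u)\big)+\big(\omega(w)-g(w)\big)\ge0\qquad\forall\,u\in\mathcal U,\ w\in\mathcal W, \tag{7}$$

with equality exactly when $w[u]\in\mathcal R^*$. If equality holds for $(u,w)$ and $(u',w')$, then the left-hand sides for $(u,w')$ and $(u',w)$ sum to zero, so both vanish. Thus the pairs in $\mathcal U\times\mathcal W$ that give members of $\mathcal R^*$ form a product $\mathcal U'\times\mathcal W'$.

The set $\{w:w[u]\in\mathcal R^*\}$ is therefore determined by the type of $u$ and one bit for each type of context. By the Myhill–Nerode theorem for trees [6], $\mathcal R^*$ is accepted by an automaton with at most $n=\tau2^\tau$ states.

Membership in $\mathcal R^*$ is decidable, and two automata with at most $n$ states are equivalent if they agree on all trees of height at most $n^2$. So a correct automaton can be found by exhaustive search. Projecting away the new labels gives the required automaton. For the last assertion, take $d(G)=|E|$. □

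We return to the polyhedra of Section 1.

**Corollary 2** *For fixed $k$, there are linear time algorithms that take a strongly connected digraph $G$ of treewidth at most $k$ and decide whether (1)–(2) describe $DSESP(G,S)$*

*(a) for a given terminal set $S$;*

*(b) for every terminal set $S$.*

*It is also decidable whether either property holds throughout a given definable class of such digraphs. The same statements hold for (1)–(3) and $SESP(G,S)$.*

**Proof.** The Steiner equivalent subgraphs, the unit rays and the system (1)–(2) are definable. The system is valid and the dominant is full-dimensional. Theorem 3(ii) therefore gives an automaton for (a). Regular properties are closed under quantification over the marked set $S$, which gives an automaton for (b). Inclusion between regular sets is decidable, which settles the question for a class.

The Steiner equivalent subgraphs are closed under supersets, so $SESP(G,S)=DSESP(G,S)\cap[0,1]^A$. Also, lowering to $1$ every coordinate larger than $1$ preserves (1)–(2). Hence (1)–(3) describe the polytope exactly when (1)–(2) describe its dominant. □

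By Fulkerson's blocking theory [12], used as in [15], the same algorithms apply to the convex hull of the incidence vectors of the Steiner dicuts in (1), for $|S|\ge2$. They decide whether its dominant is described by $y\ge0$ and the inequalities $y(T)\ge1$ for all Steiner equivalent subgraphs $T$.

Two further cases concern classical notions. A family of nonempty sets is *ideal* if $\{x\ge0: x(C)\ge1\text{ for all members }C\}$ is integral. A graph is *$t$-perfect* if the trivial, edge and odd cycle inequalities describe its stable set polytope. In both cases the system is valid, and the integer hull is definable and full-dimensional, provided the family of sets is definable. Theorem 3(ii) gives the following.

**Corollary 3** *On graphs of treewidth at most a fixed $k$, one can test in linear time both $t$-perfection and the idealness of any fixed definable family of nonempty sets.*

## 4 Concluding remarks

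For definable polyhedra and systems on a definable class of bounded treewidth, a missing facet can always be detected on a graph of computably bounded size. Thus completeness statements like those of [4, 5, 7, 15, 18] are instances of one decidable problem. So is the completeness of the system proposed at the end of [15] for Steiner strongly connected subgraphs, on series-parallel digraphs. Our bounds come from translating formulas into automata and are far too large for computation. We have not run the algorithm.

The bound on the treewidth cannot simply be dropped. The empty system is complete for $[0,1]^V$ throughout a class exactly when the class is empty, and emptiness is undecidable for definable classes of planar graphs [23].

Nor can the dimension condition be removed from Theorem 3(ii). Take a graph without arcs whose node set is partitioned into nonempty sets $B$, $C$, $\{v_0\}$ and $\{v_1\}$. Let $Q$ be the cone generated by the incidence vectors of $B\cup\{v_1\}$, of $C\cup\{v_1\}$, and of the pairs $\{v,v_0\}$ with $v\in B\cup C$. The projection of $Q$ that forgets $x(v_0)$ is full-dimensional, and is described by

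$$x(v)\ge0\quad(v\ne v_0),\qquad x(v)+x(v')\ge x(v_1)\quad(v\in B,\ v'\in C).$$

If $|B|=|C|$, the generators are linearly dependent, so the projection is injective on their span and the system is complete for $Q$. If $|B|\ne|C|$, then $Q$ is full-dimensional and the system leaves $x(v_0)$ free, so it is incomplete. Completeness is therefore not a regular property in general, which explains the need for Claims 2 and 3.

We leave two questions open. Is total dual integrality of a definable system decidable on these classes, for full-dimensional polyhedra? And can one decide whether a complete definable system exists, that is, whether the procedure of Corollary 1 halts?
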